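# How Smooth Must Sensitivity Be? A Sharp Threshold for Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth sensitivity discounts the local sensitivity at distance $k$ by $e^{-tk}$. Bun and Steinke (NeurIPS 2019) showed how to calibrate noise to it under concentrated differential privacy (CDP). We show that CDP permits a much faster discount, and we determine how much faster.

For $\varepsilon\le1$ and any $c<1/9$, every bounded real-valued function can be released under $\frac12\varepsilon^2$-CDP with root mean squared error $O_c(\varepsilon^{-1}\max_k e^{-c\varepsilon^2k^2}\mathsf{LS}^k(x))$ at every dataset $x$. For $c>1/9$, no algorithm achieves this for all functions.

More generally, we construct noise that is nearly optimal for every sequence of local sensitivities at once. It matches the best guarantee that can be stated in terms of that sequence alone, up to a factor $1-\eta$ in $\varepsilon$ and an $\eta$-dependent constant in the error. As an application, we improve Bun and Steinke's bound for mean estimation with unknown finite variance, and prove a matching lower bound when $n\ge\varepsilon^{-2}$.

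## 1 Introduction

Suppose we wish to publish a statistic $f:\mathcal X^n\to\mathbb R$ of a sensitive dataset $x$. If $f$ is stable near $x$, we would like to add little noise, even when $f$ is unstable elsewhere. Stability is measured by the *local sensitivity at distance $k$*,
$$\mathsf{LS}^k_f(x)=\sup\{|f(y)-f(y')| : d(x,y)\le k,\ d(y,y')\le1\},$$
where $d$ is Hamming distance. Nissim, Raskhodnikova, and Smith [NRS07] combine these numbers into the *smooth sensitivity*
$$\mathsf S^t_f(x)=\max_{k\ge0}e^{-tk}\,\mathsf{LS}^k_f(x).$$
They release $f(x)+\mathsf S^t_f(x)\cdot Z$, where the noise $Z$ has a fixed distribution.

The exponential discount suits pure differential privacy, where changing $k$ records can shrink a probability by at most $e^{-\varepsilon k}$. Under concentrated differential privacy, a probability near $1$ can fall to roughly $e^{-\varepsilon^2k^2/2}$. Distant instabilities should therefore matter much less. We determine how much less. The key is to let the shape of the noise depend on the data, as well as its scale.

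### 1.1 Background

Call distributions $P$ and $Q$ *$\varepsilon$-close* if the Rényi divergences $\mathrm D_\alpha(P\|Q)$ and $\mathrm D_\alpha(Q\|P)$ are at most $\frac12\varepsilon^2\alpha$ for all $\alpha>1$. An algorithm $M$ is *$\frac12\varepsilon^2$-CDP* [DR16, BS16] if $M(x)$ and $M(y)$ are $\varepsilon$-close whenever $d(x,y)\le1$.

Bun and Steinke [BS19] gave three noise distributions that provide CDP when scaled to $\mathsf S^t_f$. They also proved lower bounds on the tails and variance of such noise. Those bounds apply to a fixed distribution that is shifted and rescaled. Our lower bounds apply to all CDP algorithms.

### 1.2 Our Contributions: Smooth Sensitivity and CDP

Write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Define the *Gaussian-smoothed sensitivity* and a family of constants by
$$\mathsf G^{b}_f(x)=\max_{k\ge0}e^{-bk^2}\,\mathsf{LS}^k_f(x),\qquad c_p=\frac{p}{2(p+1)^2}.$$
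In particular, $c_1=1/8$ and $c_2=1/9$.

**Theorem 1 (Sharp threshold).** Let $p\ge1$ and $\varepsilon\in(0,1]$.

(a) If $0<c<c_p$, then for every bounded $f$ there is a $\frac12\varepsilon^2$-CDP algorithm $M$, which adds symmetric noise to $f$, such that
$$\forall x\qquad\|M(x)-f(x)\|_p\le\frac{C(p,c)}{\varepsilon}\cdot\mathsf G^{c\varepsilon^2}_f(x).$$

(b) If $c>c_p$, then for every $C$ there exist $n$ and $f:\{0,1\}^n\to\mathbb R$ with the following property. Every $\frac12\varepsilon^2$-CDP algorithm $M$ has $\|M(x)-f(x)\|_p>C\cdot\mathsf G^{c\varepsilon^2}_f(x)$ at some $x$.

Since $\mathsf G^b_f\le e^{t^2/4b}\,\mathsf S^t_f$, part (a) competes with all smoothing parameters $t$ at once. The gain can be large. For the median of $2k+1$ points in $[0,1]$, all equal to $\frac12$, we have $\mathsf S^t_f\ge\frac12e^{-tk}$ but $\mathsf G^{c\varepsilon^2}_f\le e^{-c\varepsilon^2k^2}$. One could compensate by taking $t\gg\varepsilon$, but then $Z$ must have variance $e^{\Omega(t^2/\varepsilon^2)}$ [BS19, §4], and this is paid on every dataset.

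Could some other function of the local sensitivities do better than our algorithm? Define a *profile* to be a nondecreasing, eventually constant sequence $L=(L_0,L_1,\dots)$ of nonnegative reals, not all zero. If $f$ is bounded and nonconstant, then $L_f(x)=(\mathsf{LS}^k_f(x))_{k\ge0}$ is a profile. The best error that the profile $L$ can guarantee is
$$\mathsf{Opt}_{p,\varepsilon}(L)=\sup_f\ \inf_M\ \sup_{x:\,L_f(x)\le L}\|M(x)-f(x)\|_p .$$
Here $f$ ranges over bounded functions on all domains $\mathcal X^n$, for all $n$, and profiles are compared entrywise. The algorithm $M$ ranges over all $\frac12\varepsilon^2$-CDP algorithms. It may be biased, and it may be tailored to $f$, $p$, and $L$.

**Theorem 2 (Near-optimality for every profile).** Let $\varepsilon\in(0,1]$ and $\eta\in(0,1)$. There are symmetric unimodal random variables $Z_L$, one for each profile, such that $M(x)=f(x)+Z_{L_f(x)}$ is $\frac12\varepsilon^2$-CDP for every bounded nonconstant $f$. Moreover, for all profiles $L$ and all $p\ge1$,
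$$\|Z_L\|_p\le C(p,\eta)\cdot\mathsf{Opt}_{p,(1-\eta)\varepsilon}(L).$$

Both theorems use the same construction, which solves a scalar differential equation determined by the profile. Our constants are large, and we make no claim about practical performance. We do not settle the endpoint $c=c_p$.

### 1.3 Our Contributions: Private Mean Estimation

Let $\mathcal P$ be the set of distributions on $\mathbb R$ with mean $m\in[a,b]$ and finite variance $\sigma^2\ge\underline\sigma^2$. Put $\Lambda=\log(n(b-a)/\underline\sigma)$. Using the trimmed mean, Bun and Steinke obtain mean squared error $\frac{\sigma^2}{n}\cdot O(\Lambda/\varepsilon+1/\varepsilon^2)$ on $\mathcal P$, once $n$ is at least of order $\Lambda/\varepsilon$. With our noise, the trimmed mean does better.

**Theorem 3 (Mean estimation).** Let $\varepsilon\in(0,1]$, $0<\underline\sigma\le b-a$, and $n\ge\max\{3,40\sqrt\Lambda/\varepsilon\}$. There is a $\frac12\varepsilon^2$-CDP algorithm $M$ such that
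$$\forall\mathcal D\in\mathcal P\qquad\mathbb E_{X\leftarrow\mathcal D^n}\big[(M(X)-m)^2\big]\le\frac{\sigma^2}{n}\cdot O\!\left(\frac{\sqrt\Lambda}{\varepsilon}\right).$$
If also $n\ge\varepsilon^{-2}$, then every $\frac12\varepsilon^2$-CDP algorithm has mean squared error at least $\frac{\sigma^2}{n}\cdot\frac{\sqrt\Lambda}{1000\varepsilon}$ for some $\mathcal D\in\mathcal P$.

### 1.4 Other Related Work

Hladík and Tětek [HT24] improve the noise used with smooth sensitivity under pure differential privacy. Asi and Duchi [AD20] characterize local minimax risk under pure privacy by an exponentially discounted modulus of continuity, and they analyze the inverse sensitivity mechanism. Durfee [Dur25] improves that mechanism using Laplace noise with a data-dependent shape. These are pure privacy mechanisms, so they cannot give a Gaussian discount.

Under CDP, noisy binary search gives guarantees that depend on the behaviour of $f$ within some radius of $x$ [HLY21, SS26]. That radius grows with the number of candidate outputs. Theorem 1 needs no discretization and has no such dependence.

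We borrow several ideas. Driving the logarithm of the noise scale with a Gaussian, and analyzing the additive shift separately, come from [BS19]. Our function $\kappa$ is a smoothed version of the distance tested in propose-test-release [DL09]. Measuring probabilities by their Gaussian quantiles follows [DRS22]. Our main lower bound iterates the packing argument [HT10, BS16] across scales. The lower bound in Theorem 3 combines a contamination example like that of Barber and Duchi [BD14] with the asymmetric two-point reasoning used in adaptive estimation [BL96].

## 2 Preliminaries

### 2.1 Concentrated Differential Privacy

We use four standard facts.

- Closeness is preserved by postprocessing.
- If $P,Q$ are $\varepsilon$-close and $Q,Q'$ are $\varepsilon'$-close, then $P,Q'$ are $(\varepsilon+\varepsilon')$-close [BS19, §2.1].
- If the log-densities of $P$ and $Q$ differ by at most $\varepsilon$, then $P,Q$ are $\varepsilon$-close [BS16, Prop. 3.3].
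- If $P_\omega,Q_\omega$ are $\varepsilon$-close for every $\omega$, then for any distribution of $\omega$, the two joint laws of $\omega$ and the output are $\varepsilon$-close.

For $\pi\in[0,1]$, let $\tau(\pi)=\sqrt{2\log(1/\pi)}$. Note that $\tau(\frac12)<1.18$. The next lemma is the usual probability preservation inequality [Mir17], optimized over the order.

**Lemma 4.** If $P,Q$ are $\varepsilon$-close, then $\tau(Q(E))\le\tau(P(E))+\varepsilon$ for every event $E$.

*Proof.* Hölder's inequality gives $P(E)\le(e^{\alpha\varepsilon^2/2}Q(E))^{(\alpha-1)/\alpha}$. Equivalently, $\tau(Q(E))^2\le\frac{\alpha}{\alpha-1}\tau(P(E))^2+\alpha\varepsilon^2$. Take the infimum over $\alpha>1$. ∎

### 2.2 The Mills Ratio

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $R(v)=\Phi(-v)/\phi(v)$. For $v>0$, the classical bounds $\frac{v}{1+v^2}<R(v)<\frac1v$ give
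$$R'(v)=vR(v)-1\in(-1,0),\qquad 0<-\frac{R'(v)}{R(v)}<\frac1v. \tag{1}$$
We write $s_+=\max\{s,0\}$.

## 3 Noise Distributions Shaped by Local Sensitivities

### 3.1 Construction

Fix $\varepsilon\in(0,1]$ and a parameter $A\ge2$. Set
$$\mu=\frac{\varepsilon}{1+5/A},\qquad\theta=R(A)<\frac1A.$$
For a profile $L$, let $\lambda_k=\log L_k$ and $T=\max_k\lambda_k$, and define
$$\kappa(j)=\min_{k:\,L_k>0}\big\{\mu k+\theta\,(j-\lambda_k)_+\big\},\qquad j\in\mathbb R.$$
Roughly, $\kappa(j)/\mu$ is the distance to a dataset of local sensitivity $e^j$. The function $\kappa$ is nonnegative and continuous. It has finitely many linear pieces, each of slope $0$ or $\theta$, and it has slope $\theta$ on $[T,\infty)$.

Define $u:\mathbb R\to\mathbb R$ by
$$u'=R(\kappa-u),\qquad u=\kappa-A\ \text{ on }[T,\infty), \tag{2}$$
and write $v=\kappa-u$.

**Lemma 5.** Equation (2) has a unique $C^1$ solution with $v\ge A$ everywhere. This solution is an increasing bijection of $\mathbb R$. If two profiles satisfy $\kappa_1\ge\kappa_2-D$ everywhere, then $u_1\ge u_2-D$ everywhere.

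*Proof.* The right side of $u'=R(\max\{\kappa-u,A\})$ is continuous, and Lipschitz in $u$. So this equation has a unique global solution with $u(T)=\kappa(T)-A$. The solution equals $\kappa-A$ on $[T,\infty)$.

Wherever $v<A$, we have $v'=\kappa'-\theta\le0$ almost everywhere. So $v<A$ at one point would persist to the right, contradicting $v(T)=A$. Thus $v\ge A$ and (2) holds.

Clearly $u'>0$ and $u(+\infty)=+\infty$. If $u$ were bounded below, then $v$ would be bounded on $(-\infty,T]$. Then $u'$ would be bounded away from zero there, a contradiction.

For the last claim, let $g=u_1-u_2+D$, which is nonnegative for large $j$. Wherever $g<0$ we have $v_1>v_2$, and hence $g'<0$. A negative value of $g$ would therefore persist to the right, which is impossible. ∎

**Definition 6.** Let $Y$ be a standard Gaussian and let $S$ be an independent uniform sign. Define
$$J_L=u^{-1}(Y),\qquad Z_L=\frac{S\,e^{J_L}}{A\mu}.$$

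Thus $\mathbb P[J_L\le j]=\Phi(u(j))$. Equation (2) is designed to have two properties. First, where $\kappa=0$ it reads $\Phi(u)'=\Phi(u)$, so the noise has constant density at scales below the local sensitivity. Second, it is unchanged when the same constant is added to $\kappa$ and $u$. This is why $u$ is no more sensitive to the data than $\kappa$.

### 3.2 Privacy

**Theorem 7.** Suppose each dataset $x$ is assigned a profile $L(x)$ such that, for all neighbours $x,y$ and all $k$,
$$|f(x)-f(y)|\le L_0(x)\quad\text{and}\quad L_k(x)\le L_{k+1}(y).$$
Then $M(x)=f(x)+Z_{L(x)}$ is $\frac12\varepsilon^2$-CDP. In particular, this holds for $L(x)=L_f(x)$.

We need one lemma for the change of shape and one for the shift.

**Lemma 8.** Let $\mu,\gamma\in(0,1]$. Let $g$ be an increasing $C^1$ bijection of $\mathbb R$ with $|g(y)-y|\le\mu$ and $|\log g'(y)|\le\gamma\mu$ for all $y$. Then, for a standard Gaussian $Y$ and all $\alpha>1$,
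$$\mathrm D_\alpha\big(Y\,\big\|\,g^{-1}(Y)\big)\le\tfrac12\alpha\mu^2(1+2\gamma)^2 .$$

*Proof.* Put $\beta=\alpha-1$ and $\delta(y)=g(y)-y$. The density of $g^{-1}(Y)$ is $\phi(g)g'$. Completing the square gives
$$\phi(y)^\alpha\phi(y+\delta)^{-\beta}=\phi(y-\beta\delta)\,e^{\alpha\beta\delta^2/2}.$$
Hence
$$e^{\beta\mathrm D_\alpha}\le e^{\alpha\beta\mu^2/2}\,I,\qquad\text{where } I=\int\phi(y-\beta\delta(y))\,g'(y)^{-\beta}\,dy .$$
It suffices to show that $I\le e^{2\gamma\alpha\beta\mu^2}$. We will use
$$\int\phi(y-\beta\delta(y))\,dy\le\int\max_{|s|\le\beta\mu}\phi(y-s)\,dy\le1+\beta\mu .$$

If $\beta\gamma\mu>1$, then $I\le(1+\beta\mu)e^{\beta\gamma\mu}\le e^{2\beta\mu}\le e^{2\gamma\beta^2\mu^2}$, as required.

Otherwise, put $\ell=\log g'$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
$$(g')^{-\beta}-(1-\beta\delta')=(e^{-\beta\ell}-1+\beta\ell)+\beta(e^\ell-1-\ell)\le\alpha\beta\gamma^2\mu^2 .$$
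The function $\phi(y-\beta\delta)(1-\beta\delta')$ is the derivative of $\Phi(y-\beta\delta(y))$, so it integrates to $1$. As $\beta\mu\le1/\gamma$, we conclude that
$$I\le1+(1+1/\gamma)\,\alpha\beta\gamma^2\mu^2\le e^{2\gamma\alpha\beta\mu^2}.\qquad∎$$

**Lemma 9.** The variable $Z_L$ is symmetric and unimodal. If $|s|\le L_0$, then $Z_L$ and $Z_L+s$ are $(\mu/A)$-close.

*Proof.* The density of $Se^{J_L}$ is $\psi(\pm e^j)=\frac12e^{-j}\phi(u(j))R(v(j))$. By (1) and (2), except at finitely many points,
$$\frac{d}{dj}\log\psi(e^j)=-1-uR(v)+\frac{R'(v)}{R(v)}\big(\kappa'-R(v)\big)=-\kappa R(v)+\kappa'\,\frac{R'(v)}{R(v)} .$$
This is nonpositive, which proves unimodality.

The second claim is trivial if $L_0=0$. Otherwise $0\le\kappa(j)\le\theta(j-\lambda_0)_+$. So the derivative above vanishes for $j<\lambda_0$. For $j>\lambda_0$, its magnitude is at most
$$\frac{j-\lambda_0+1}{A^2}\le\frac{e^j}{A^2L_0}.$$
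Thus $\log\psi$ is Lipschitz on $\mathbb R$ with constant $1/(A^2L_0)$. Shifting $Z_L$ by $s$ shifts $Se^{J_L}$ by at most $A\mu L_0$, which changes the log-density by at most $\mu/A$. ∎

*Proof of Theorem 7.* Let $x,y$ be neighbours. The hypothesis gives $|\kappa_x-\kappa_y|\le\mu$. By Lemma 5, $|u_x-u_y|\le\mu$, and so $|v_x-v_y|\le2\mu$. Since $v_x,v_y\ge A$, (1) gives $|\log u_x'-\log u_y'|\le2\mu/A$.

The bijection $u_x$ maps $J_{L(x)}$ to $Y$ and maps $J_{L(y)}$ to $g^{-1}(Y)$, where $g=u_y\circ u_x^{-1}$. Apply Lemma 8 with $\gamma=2/A$, and then apply it again with $x$ and $y$ exchanged. By postprocessing, $f(y)+Z_{L(x)}$ and $f(y)+Z_{L(y)}$ are $(1+4/A)\mu$-close.

By Lemma 9, $f(x)+Z_{L(x)}$ and $f(y)+Z_{L(x)}$ are $(\mu/A)$-close. The two costs sum to $\varepsilon$. ∎

### 3.3 Accuracy

**Proposition 10.** Let $q>0$ and $G=\max_ke^{-c_q\mu^2k^2}L_k$. Then $\mathbb P[J_L>\log G+j]\le e^{-qj}$ for all $j\ge1/(c_q\theta^2)$.

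*Proof.* Scaling $L$ translates $J_L$, so assume $G=1$. Write $b=c_q$ and $\gamma=q/(q+1)$, so that $\gamma(1-\gamma)=2b$. For $j\ge1/(b\theta^2)$,
$$\kappa(j)\ge\min_{s\ge0}\big\{s+\theta(j-bs^2)_+\big\}=\min\big\{\theta j,\sqrt{j/b}\big\}=\sqrt{j/b}.$$
The first equality holds because the minimand is concave on $[0,\sqrt{j/b}]$ and increasing afterwards.

On this range of $j$, let $g(j)=u(j)-\gamma\sqrt{j/b}$. Wherever $g<0$ we have $v>(1-\gamma)\sqrt{j/b}$, and so
$$u'<\frac1v<\frac{\sqrt b}{(1-\gamma)\sqrt j}=\frac{\gamma}{2\sqrt{bj}}.$$
That is, $g'<0$. A negative value of $g$ would therefore persist forever, whereas $u$ eventually grows linearly. Hence $g\ge0$, and
$$\mathbb P[J_L>j]=\Phi(-u(j))\le e^{-\gamma^2j/2b}=e^{-qj}.\qquad∎$$

*Proof of Theorem 1(a).* A constant $f$ needs no noise. Otherwise, choose $q>p$ with $c_q>c$. Then choose $A\ge2$ with $c_q\ge c(1+5/A)^2$, so that $c_q\mu^2\ge c\varepsilon^2$. Integrating the tail bound of Proposition 10 gives $\|e^{J_L}\|_p\le C\cdot\mathsf G_f^{c\varepsilon^2}(x)$ for $L=L_f(x)$, where $C$ depends only on $p$ and $c$. Dividing by $A\mu$ gives the error bound, and Theorem 7 gives privacy. ∎

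## 4 Lower Bounds

Call a profile *dyadic* if its nonzero entries are integer powers of two. The quantity $\mathsf{Opt}$ is monotone and homogeneous in $L$. So rounding a profile up to a dyadic one at most doubles $\mathsf{Opt}$.

Let $L$ be dyadic. Let $k_0$ be the index of its first nonzero entry, and suppose $L$ is constant from index $K$ on. Given $\varepsilon$, define $w_K,\dots,w_{k_0}$ and $W_k(j)$, for $j\le\lambda_k$, by the backward recursion
$$w_K=0,\qquad W_k(j)=\sqrt{w_k^2+2(\lambda_k-j)},\qquad w_{k-1}=\big(W_k(\lambda_{k-1})-\varepsilon\big)_+ . \tag{3}$$

**Proposition 11.** Let $L$ be dyadic, $p\ge1$, and $\varepsilon\in(0,1]$. For all $k_0\le k\le K$ and $j\le\lambda_k$,
$$\mathsf{Opt}_{p,\varepsilon}(L)\ge\frac{e^j}{16\varepsilon}\exp\left(-\frac{\big((\varepsilon k-W_k(j))_++6\big)^2}{2p}\right).$$

*Proof.* Let $h=\lceil1/\varepsilon\rceil$, $\ell_i=L_i/\varepsilon$, and $s=e^j/\varepsilon\le\ell_k$. Choose $0<\delta\le s/16$ such that $\ell_{k_0}/\delta$ is an integer.

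*The hard function.* For $\omega\in[0,\ell_K)$, let $\bar\omega=\delta\lfloor\omega/\delta\rfloor$. For $-h\le i<k_0$, let $I_i(\omega)=\{\bar\omega\}$. For $k_0\le i\le K$, let $I_i(\omega)$ be the interval of the form $[a\ell_i,(a+1)\ell_i)$, with $a\in\mathbb Z$, that contains $\omega$. These sets are nested.

Create one individual for each of the finitely many pairs $(i,I)$ that arise in this way. A dataset $x\in\{0,1\}^n$ selects some of the individuals. Let $r_x(z)$ be the number of selected individuals whose set lies entirely to the right of $z$, minus the number whose set lies entirely to the left. Define
$$f(x)=\int_0^{\ell_K}\left[\frac12+\frac{r_x(z)}{2h}\right]_{[0,1]}dz,$$
where the brackets denote truncation to $[0,1]$. This is essentially a trimmed mean of the endpoints of the selected sets.

Let $x^i=x^i(\omega)$ select the individuals $(i',I_{i'}(\omega))$ with $i\le i'\le K$. Then $x^i$ and $x^{i+1}$ are neighbours.

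Consider $x=x^{-h}$. Every selected set contains $\bar\omega$, and at least $h$ of them equal $\{\bar\omega\}$. So $f(x)=\bar\omega$. If $0\le i\le K$ and $z\notin I_i$, then $|r_x(z)|\ge h+i+1$. The integrand at such a $z$ is therefore the same for all datasets within distance $i+1$ of $x$. It follows that $\mathsf{LS}^i_f(x)\le\ell_i/2h\le L_i$. The global sensitivity is at most $\ell_K/2h$, which covers $i>K$. Hence $L_f(x^{-h})\le L$ for every $\omega$.

*Packing at every scale.* Let $M$ be $\frac12\varepsilon^2$-CDP and let $\omega$ be uniform. For $i\ge k_0$, put $\pi_i=\mathbb P[M(x^i)\in I_i]$. The dataset $x^i$ is determined by $I_i$. So, given $I_i$, the point $\omega$ is uniform on $I_i$ and independent of $M(x^i)$. For $i>k_0$, this gives
$$\mathbb P[M(x^i)\in I_{i-1}]=\pi_i\,\ell_{i-1}/\ell_i .$$
Applying Lemma 4 to the laws of $(\omega,M(x^{i-1}))$ and $(\omega,M(x^i))$, we get
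$$\tau(\pi_{i-1})\ge\sqrt{\tau(\pi_i)^2+2(\lambda_i-\lambda_{i-1})}-\varepsilon .$$
By downward induction, $\tau(\pi_i)\ge w_i$ for all $i\ge k_0$.

*Transfer to $x^{-h}$.* Now condition on $\omega$ lying in the middle half of $I_k(\omega)$. This does not change the law of $(I_k,M(x^k))$. Let $P_i$ be the conditional law of $(\omega,M(x^i))$, and let $E$ be the event that the output is within $s/8$ of $\omega$. The event $E$ forces the output to lie in $I_k$. Therefore
$$P_k(E)\le\pi_k\cdot\frac{s/4}{\ell_k/2}\le\frac12e^{-W_k(j)^2/2}.$$

Let $i\in[-h,k]$ be the smallest index with $P_i(E)\le\frac12$. By Lemma 4,
$$\tau(P_{-h}(E^c))\le\tau(\tfrac12)+\varepsilon(h+i).$$
If $i>-h$, then $P_{i-1}(E)>\frac12$, and so also
$$W_k(j)\le\tau(P_k(E))\le\tau(\tfrac12)+\varepsilon(k-i+1).$$
Add these inequalities, using $\varepsilon(h+1)+2\tau(\frac12)\le6$. We obtain
$$\tau(P_{-h}(E^c))\le(\varepsilon k-W_k(j))_++6 .$$
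If $i=-h$, the same bound follows from the first inequality alone.

On $E^c$, the output is at least $s/16$ from $\bar\omega=f(x^{-h})$. So for some $\omega$, the $p$-th moment of the error at $x^{-h}(\omega)$ is at least $(s/16)^pP_{-h}(E^c)$. This proves the claim. ∎

*Proof of Theorem 1(b).* Let $L_k$ be $\exp(c\varepsilon^2\min\{k,K\}^2)$ rounded up to a power of two. Any $x$ with $L_f(x)\le L$ has $\mathsf G^{c\varepsilon^2}_f(x)\le2$. So it suffices to show that $\mathsf{Opt}_{p,\varepsilon}(L)$ is unbounded as $K\to\infty$. Suppose instead that it is bounded.

For $1\le k\le K$, write $\lambda_k=c\varepsilon^2k^2+e_k$ with $0\le e_k<\log2$, and set
$$\beta_k=\frac{\sqrt{w_k^2+2e_k}}{\varepsilon k}.$$
Proposition 11 with $j=\lambda_k$ gives $(\varepsilon k-w_k)_+\ge\sqrt{2pc}\,\varepsilon k-O(1)$, uniformly in $k$ and $K$. Since $c>c_p$, we have $\sqrt{2pc}>\frac{p}{p+1}$. So there is a $k_1$, independent of $K$, such that $\beta_k\le\frac1{p+1}\le\frac12$ for $k_1\le k\le K$. For these $k$, it follows that $\beta_k(1-\beta_k)\le2c_p$.

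By (3), $(w_k+\varepsilon)^2\ge w_{k+1}^2+2(\lambda_{k+1}-\lambda_k)$. Hence
$$(k+1)^2\beta_{k+1}^2\le k^2\beta_k^2+2k\beta_k+1-4ck .$$
For $k_1\le k<K$, this gives
$$\beta_{k+1}^2-\beta_k^2\le\frac{2k\beta_k(1-\beta_k)+1-4ck}{(k+1)^2}\le\frac{1-4(c-c_p)k}{(k+1)^2}.$$
The right side sums to $-\infty$, while $\beta_{k_1}^2\le\frac14$. So $\beta_K^2<0$ for large $K$, a contradiction. ∎

## 5 Near-Optimality for Every Profile

The recursion (3) is a discrete counterpart of equation (2). Comparing the two directly shows that the upper and lower bounds agree on every profile.

*Proof of Theorem 2.* Take $A=10/\eta$ and $\zeta=\eta/2$, so that $\mu=\varepsilon/(1+\zeta)$. Privacy and unimodality follow from Theorem 7 and Lemma 9.

Let $\nu=(1-\zeta)\mu\ge(1-\eta)\varepsilon$. It suffices to bound $\|Z_L\|_p$ by a multiple of $\mathsf{Opt}_{p,\nu}(L)$, which we may assume is finite. Rounding $L$ up decreases $\kappa$, so by Lemma 5 it increases $J_L$. Rounding at most doubles $\mathsf{Opt}$. We may therefore assume that $L$ is dyadic.

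Run the recursion (3) with $\nu$ in place of $\varepsilon$. For $j\le T$, define
$$k(j)=\min\{k:\lambda_k\ge j\},\qquad W(j)=W_{k(j)}(j),\qquad U(j)=\nu k(j)-W(j).$$
Put $U(j)=\infty$ for $j>T$. On $(-\infty,T]$, the function $U$ is left-continuous, and $U'=1/W$ away from the points $\lambda_k$. Its jumps are upward, because (3) gives $\nu(k-1)-w_{k-1}\le\nu k-W_k(\lambda_{k-1})$.

*Comparing $u$ with $U$.* Let $H=1/(\zeta\theta)>A$. We claim that, everywhere,
$$u\ge\min\{\kappa,\ \zeta\kappa+U\}-H. \tag{4}$$
With $v^*=\zeta\kappa+U-u$, the claim says that $\min\{v,v^*\}\le H$. It holds on $[T,\infty)$, where $v=A$.

Cut $(-\infty,T)$ at finitely many points into open intervals on which $k(j)$ is constant and $\kappa$ is linear. Consider a point of such an interval where $\min\{v,v^*\}>H$.

- If $\kappa'=\theta$, then $u'<1/v<\zeta\theta$. So both $v$ and $v^*$ are increasing.
- If $\kappa'=0$, then any minimizer $k$ in the definition of $\kappa(j)$ has $\lambda_k\ge j$, since otherwise $\kappa$ would be smaller just to the left. Thus $\kappa(j)=\mu k(j)$, and so $v=v^*+W$. The minimum is therefore $v^*$. It is increasing, because $u'<1/v<1/W=U'$.

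At the cut points, $v$ is continuous and $v^*$ can only jump upward. So a violation of (4) would persist up to $T$, where $v=A<H$. This proves (4).

*Bounding the tail.* Let $j_0=\log(16\nu\,\mathsf{Opt}_{p,\nu}(L))$. Proposition 11 gives
$$U(j_0+s)\ge\sqrt{2ps}-6\ \ \text{for } s>18/p,\qquad\lambda_k\le j_0+\frac{(\nu k+6)^2}{2p}\ \ \text{for all }k.$$
Substitute $a=\nu k+6$ in the definition of $\kappa$, and use concavity as in Proposition 10. For $s\ge0$ this yields
$$\kappa(j_0+s)\ge\min_{a\ge0}\left\{\frac{a-6}{1-\zeta}+\theta\Big(s-\frac{a^2}{2p}\Big)_+\right\}=\min\left\{\theta s,\frac{\sqrt{2ps}}{1-\zeta}\right\}-\frac6{1-\zeta}.$$
So for large $s$, both $\kappa$ and $\zeta\kappa+U$ are at least $(\sqrt{2ps}-6)/(1-\zeta)$ at $j_0+s$. By (4), there is an $s_0$, depending only on $p$ and $\eta$, such that $u(j_0+s)\ge\sqrt{2ps/(1-\zeta)}$ for all $s\ge s_0$. For these $s$,
$$\mathbb P[J_L>j_0+s]\le e^{-ps/(1-\zeta)}.$$
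Integrating gives $\|e^{J_L}\|_p\le C(p,\eta)\,e^{j_0}$. Dividing by $A\mu\ge\nu$ completes the proof. ∎

## 6 Mean Estimation via the Trimmed Mean

Write $\Delta=b-a$. The hypotheses of Theorem 3 imply $\Lambda\ge1$. Hence $n\ge40$ and $\Lambda\ge\log40$.

*Proof of Theorem 3, upper bound.* Let $h=\lceil4\sqrt\Lambda/\varepsilon\rceil\le n/8$. Let $f$ discard the $2h$ smallest and the $2h$ largest entries, average the rest, and truncate the result to $[a,b]$. Release $f$ using Theorem 1(a) with $p=2$ and $c=1/10$.

Put $Q=\sum_i(X_i-m)^2$, so that $\mathbb EQ=n\sigma^2$. By Cauchy–Schwarz, the discarded deviations from $m$ sum to at most $\sqrt{4hQ}$ in magnitude. Truncation only reduces the error. So
$$\mathbb E(f(X)-m)^2\le\frac{8}{n^2}\big(n\sigma^2+4hn\sigma^2\big)=O(h\sigma^2/n).$$

Let $\rho=\sqrt{Q/h}$. At most $h-1$ entries of $X$ lie outside $[m-\rho,m+\rho]$. So any dataset within distance $h+1$ of $X$ has at most $2h$ such entries, and clipping them to this interval does not change its trimmed mean. It follows that
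$$\mathsf{LS}^k_f(X)\le\frac{2\rho}{n-4h}\le\frac{4\rho}{n}\qquad\text{for }k\le h.$$
For larger $k$, we use $\mathsf{LS}^k_f(X)\le\Delta$. Since $\varepsilon^2h^2/5\ge3\Lambda$,
$$\mathbb E\big[\mathsf G_f^{\varepsilon^2/10}(X)^2\big]\le\frac{16\sigma^2}{nh}+e^{-3\Lambda}\Delta^2\le\frac{16\sigma^2}{nh}+\frac{\sigma^2}{n^3}.$$
The noise therefore contributes $O(\sigma^2/(nh\varepsilon^2))$. This is $O(h\sigma^2/n)$, because $h\ge1/\varepsilon$. ∎

*Proof of Theorem 3, lower bound.* Translate so that $a=0$. Let $B=\sqrt\Lambda/(1000\varepsilon)$. Suppose that a $\frac12\varepsilon^2$-CDP algorithm $M$ has mean squared error at most $B\sigma^2/n$ throughout $\mathcal P$.

Let $X$ have independent entries uniform on $\{\pm\underline\sigma\}$. Obtain $X'$ by replacing each entry with $\Delta/\pi$ independently with probability $\pi=16B/n\le\frac12$. The entries of $X'$ have mean $\Delta$ and variance in $[\underline\sigma^2,\Delta^2/\pi]$. So both distributions lie in $\mathcal P$.

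The mean squared error on $X'$ is at most $\Delta^2/16$, so $\mathbb P[M(X')>\Delta/2]\ge\frac34$. By Markov's inequality, $d(X,X')\le64B$ with probability at least $\frac34$. Let $X''=X'$ on this event and $X''=X$ otherwise. Then $\mathbb P[M(X'')>\Delta/2]\ge\frac12$, and $M(X)$ and $M(X'')$ are $64B\varepsilon$-close.

On the other hand, $1/\varepsilon\le\sqrt n\le e^{\Lambda/2}$ and $\sqrt\Lambda\le e^{\Lambda/4}$. So accuracy on $X$ gives
$$\mathbb P[M(X)>\Delta/2]\le\frac{4B\underline\sigma^2}{n\Delta^2}\le4Be^{-\Lambda}\le e^{-\Lambda/4}.$$
Lemma 4 now yields $\sqrt{\Lambda/2}\le1.18+0.064\sqrt\Lambda$. This forces $\Lambda<3.4$, contradicting $\Lambda\ge\log40$. ∎

## References

[AD20] H. Asi and J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

[BD14] R. F. Barber and J. Duchi. Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451, 2014.

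[BL96] L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 1996.

[BS16] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[BS19] M. Bun and T. Steinke. Average-case averages: private algorithms for smooth sensitivity and mean estimation. NeurIPS 2019. arXiv:1906.02830.

[DL09] C. Dwork and J. Lei. Differential privacy and robust statistics. STOC 2009.

[DR16] C. Dwork and G. Rothblum. Concentrated differential privacy. arXiv:1603.01887, 2016.

[DRS22] J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 2022.

[Dur25] D. Durfee. Unifying Laplace mechanism with instance optimality in differential privacy. arXiv:2505.02798, 2025.

[HLY21] Z. Huang, Y. Liang, and K. Yi. Instance-optimal mean estimation under differential privacy. NeurIPS 2021. arXiv:2106.00463.

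[HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC 2010.

[HT24] R. Hladík and J. Tětek. Smooth sensitivity revisited: towards optimality. arXiv:2407.05067, 2024.

[Mir17] I. Mironov. Rényi differential privacy. CSF 2017.

[NRS07] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

[SS26] G. F. Steinke and T. Steinke. Privately estimating black-box statistics. COLT 2026. arXiv:2510.00322.
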